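# Tight Limits on Gaussian Hard Instances for Learning Halfspaces with Massart Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how small the optimal error can be in a hard instance of learning Massart halfspaces on $\mathbb R^N$. Assuming subexponential hardness of Learning with Errors (LWE), Diakonikolas, Kane, Manurangsi and Ren ruled out running time $N^{\log^\chi N}$, for some $\chi>0$, when $\mathrm{OPT}=2^{-\log^{1-\zeta}N}$. Their instances are degree-$d$ polynomial threshold functions (PTFs) under marginals with bounded density relative to a Gaussian.

We determine how hard such instances can be. If $\mathrm{OPT}\le\tau$ and the density is at most $\mathrm{poly}(1/\tau)$, their testing problem is solvable in time $\mathrm{poly}(1/\tau)\,N^{O(1+d/\log(1/\tau))}$. That many statistical queries also suffice to learn to error $\tau^{0.99}$, even with adversarial labels. Hence the threshold for the exponent is $\chi=\zeta$, and $\mathrm{OPT}=N^{-\Omega(1)}$ is unattainable for these instances. We also prove unconditionally that their reduction is optimal among sample-by-sample reductions to such instances, up to a logarithm in the exponent of OPT.

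Underlying these results is a sharp inequality: every degree-$d$ PTF has Hermite weight at least $2^{-O(d^2/K)}$ on levels at most $K$, for $d\le K\le d^2$.

## 1 Introduction

### 1.1 Background and Motivation

A halfspace on $\mathbb R^N$ is the sign of an affine function, with $\mathrm{sign}(0)=1$. We consider learning halfspaces under the following type of noise.

**Definition 1.1 (Massart Noise).** A distribution on $\mathbb R^N\times\{\pm1\}$ has Massart noise of rate $\eta<1/2$ if some halfspace $f$ satisfies $\Pr[y\ne f(x)\mid x]\le\eta$ at every $x$. We write OPT for the least error of a halfspace.

Error close to $\eta$ is achievable in polynomial time [DGT19]. Diakonikolas, Kane, Manurangsi and Ren [DKMR22] showed, under LWE, that this cannot be improved by more than a constant factor. Their formal theorem rules out time $N^{O(\log^{0.01\zeta}N)}$ when $\mathrm{OPT}=2^{-\log^{1-\zeta}N}$. They point to two gaps. The problem is only known to become easy when OPT is about $1/N$, and their bound on the running time is only mildly superpolynomial.

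Their construction produces examples $(x,y)\in\mathbb R^n\times\{\pm1\}$ that are nearly consistent with a degree-$d$ PTF, that is, with the sign of a polynomial of degree at most $d$. The Veronese map sends $x$ to its $N=\binom{n+d}{d}$ monomials and turns the PTF into a halfspace. (They list monomials with repetition, which only increases $N$.)

The marginal of $x$ is *$\Lambda$-smooth*, meaning that its density relative to the standard Gaussian is at most $\Lambda$. Here $\Lambda=\mathrm{poly}(n)$, which is far below $1/\mathrm{OPT}$. Hardness is proved for distinguishing these examples from a null distribution with nearly Gaussian points and nearly independent labels.

Their polynomial depends on a single hidden direction. General polynomials are much richer, so one may hope to do better.

**Question 1.2.** *Can another polynomial, another smooth marginal or another pattern of noise give a smaller OPT or a larger lower bound on the running time?*

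We show that the answer is essentially no, once the parameters of their reduction are tuned.

### 1.2 Our Results

**Theorem 1.3 (Informal Main Theorem).** *Let $n\ge d$, let $N=\binom{n+d}d$, and let $\tau$ be sufficiently small. Let $D$ be an unknown $\mathrm{poly}(1/\tau)$-smooth distribution on which some degree-$d$ PTF has error at most $\tau$. The label noise may be arbitrary. For*
$$T=\mathrm{poly}(1/\tau)\cdot N^{O(1+d/\log(1/\tau))}$$
*the following hold.*

1. *Time $T$ suffices to distinguish $D$ from any explicit null distribution whose joint density relative to the Gaussian lies between two positive constants.*
2. *A Statistical Query (SQ) algorithm making $T$ queries of tolerance $1/T$ finds a hypothesis of error at most $\tau^{0.99}$.*

The formal statement is Theorem 3.2. Since $d\le\log N$, it identifies the exponent in the theorem of [DKMR22].

**Corollary 1.4.** *Consider distinguishing the null distribution of [DKMR22] from the $(1/\tau)$-smooth distributions on which a degree-$d$ PTF has error at most $\tau$.*

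- *For $\tau=2^{-\log^{1-\zeta}N}$ with $\zeta\in(0,1)$, time $N^{O(\log^\zeta N)}$ suffices. Under their LWE assumption, time $N^{\log^\chi N}$ does not suffice for any $\chi<\zeta$.*
- *For $\tau=N^{-c}$ with any constant $c>0$, polynomial time suffices.*

The hardness statement is their reduction with different parameters. The upper bounds are new.

The next lower bound needs no computational assumption and allows any smooth null distribution.

**Theorem 1.5 (Informal; see Theorem 3.9).** *Let $d\le cn$ for a small constant $c$. Suppose a reduction converts $n$-dimensional LWE samples, one at a time, into labeled points of $\mathbb R^n$. Suppose its null output is $\mathrm{poly}(n)$-smooth and has Bayes error at least $1/\mathrm{poly}(n)$. Then, for almost every secret, every degree-$d$ PTF has error at least $n^{-O(1)}2^{-O(d^2/n)}$ on its output.*

The reduction of [DKMR22] is of this type and achieves error $2^{-\Omega(d^2/(n\log n))}$.

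The simplest form of our argument gives the following inequality. Here $W^{\le K}[f]$ is the sum of the squared Hermite coefficients of $f$ of degree at most $K$.

**Theorem 1.6.** *For every degree-$d$ PTF $f$ on $\mathbb R^n$ and every $d\le K\le d^2$,*
$$W^{\le K}[f]\ge2^{-O(d^2/K)}.$$
*For $f=\mathrm{sign}(x_1\cdots x_d)$ we have $W^{\le K}[f]\le e^{-d^2/(\pi^2K)}$.*

These results concern smooth marginals, and they do not close the two gaps for arbitrary distributions. The SQ learner is efficient in queries and tolerance, but we do not bound its running time.

### 1.3 Brief Technical Overview

Suppose the labels mostly agree with $\mathrm{sign}(p)$. The obvious statistic is $\mathbf E[y\,p(x)]$. It fails because $p$ can have almost all of its mass on a set of measure $2^{-\Omega(d)}$, and the noise can sit there. We want a *bounded* function with the sign of $p$ that low-degree moments can still detect.

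We first construct one on the sphere $S^m$. We orthonormalize the polynomials of degree at most $d$ with respect to the weight $|p|$, and multiply $p$ by the sum of their squares. The product has degree $3d$, and its supremum is at most $3^m$ times its mean absolute value. This loss does not depend on $d$.

We then restrict Gaussian space to a random copy of $S^m$. The polynomials of degree $O(d)$ on this copy form a space of dimension about $(d/m)^m$. Hermite levels above $K$ contribute at most $(m/K)^{m/2}$ per dimension. Once $K$ is a large multiple of $d^2/m$, these levels cannot account for a correlation of $3^{-m}$. Taking $m\approx\log(1/\tau)$ makes that correlation larger than the noise.

For a general null distribution, we first put each sphere in Forster position. The resulting local tests need not have low degree, but they still lie in a space of small dimension. This forces typical *products* of two candidate signals to have low-degree weight. A short list of tests therefore detects every candidate, and a boosting argument turns these lists into a learner.

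### 1.4 Prior and Related Work

The instances of [DKMR22] descend from the SQ-hard instances of [DK22]. Related constructions appear in [NT22, Tie23]. Daniely [Dan16] uses PTFs on the hypercube, which our results do not cover. Easiness at $\mathrm{OPT}\approx1/N$ goes back to Kearns and Li [KL93].

The two endpoints of Theorem 1.6 were known. The case $K=d$ is the hypercontractive bound of Gotsman and Linial [GL94]. Constant weight at $K=O(d^2)$ follows from Kane's noise sensitivity theorem [Kan11].

Known algorithms for Gaussian marginals sit at the same two endpoints. Polynomial regression achieves error $\mathrm{OPT}+\epsilon$ in time $n^{\tilde O(d^2/\epsilon^2)}$ [KKMS08, PSW26]. Time $n^{O(d)}$ gives error $\tilde O_d(\mathrm{OPT}^{1/(d+1)})$ [DKS18] or $O_{c,d}(\mathrm{OPT}^{1-c})$ [DKKLZ24], which is informative when OPT is very small in terms of $d$. Results on fooling Gaussian PTFs, such as [Ind27], concern additive approximation, for which order $d^2$ moments are necessary. We know of no earlier upper bound with exponent $o(d^2)$ when $\mathrm{OPT}=2^{-o(d)}$.

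Several ingredients are borrowed.

- Our random spheres generalize the random circles of [Kan11].
- Multiplying $p$ by a square goes back to [ABFR94], whose bound for parity is a Boolean relative of Theorem 1.5.
- As we recall it, the proof of the asymptotic Gotsman–Linial conjecture [Ope26] also orthogonalizes against the weight $|p|$. We took that idea from there.
- Christoffel functions, Nikolskii's inequality and Forster's transform [For02] are classical.
- The packing and boosting steps follow the pattern of [BFJ+94, TTV09, Fel17].

**Organization.** Section 2 fixes notation and states what we use from [DKMR22]. Section 3 proves the theorems. Section 4 lists open problems. Two auxiliary lemmas are proved in the Appendix.

## 2 Preliminaries

**Notation and Basic Definitions.** Logarithms are in base 2. Functions are Borel and defined everywhere. Polynomials defining PTFs are taken to be nonzero.

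Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$, with orthonormal Hermite basis $(h_\alpha)$. For $g\in L^2(\gamma)$ put $W^k[g]=\sum_{|\alpha|=k}\hat g(\alpha)^2$. If $x,x'$ are $t$-correlated standard Gaussians, then
$$\mathbf E[g(x)g(x')]=\sum_{k\ge0}t^k\,W^k[g].\tag{1}$$

The sphere $S^m\subset\mathbb R^{m+1}$, $m\ge1$, carries the uniform probability measure. Let $\mathcal P_j$ be the space of restrictions to $S^m$ of polynomials of degree at most $j$. A nonzero element of $\mathcal P_j$ vanishes only on a null set. The dimension of $\mathcal P_j$ is
$$\Delta_j=\binom{j+m}m+\binom{j+m-1}m.$$
We put $\rho=\Delta_{3d}/\Delta_d$. Comparing the binomial coefficients factor by factor gives $\rho\le3^m$.

Let $\Pi_j$ be the orthogonal projection onto $\mathcal P_j$, with kernel $Z_j$. Rotation invariance gives $Z_j(\omega,\omega)=\Delta_j$, and so $|Z_j|\le\Delta_j$.

For functions of a point and a label, on either space, we write
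$$\langle r,r'\rangle=\sum_{y=\pm1}\mathbf E[r(\cdot,y)\,r'(\cdot,y)].$$
We identify a distribution $D$ on $\mathbb R^n\times\{\pm1\}$ with its density, so that $\mathbf E_D[q]=\langle q,D\rangle$. It is $\Lambda$-smooth if $D(x,1)+D(x,-1)\le\Lambda$ for all $x$. Its Bayes error is $\mathbf E_\gamma\min_yD(x,y)$.

**Problem Definitions.** A statistical query of tolerance $\beta$ is a function $q$ with values in $[-1,1]$. Its answer is $\mathbf E_D[q]$ up to additive error $\beta$.

**Definition 2.1 (Alternatives).** $\mathcal D(\Lambda,\tau)$ is the set of $\Lambda$-smooth distributions on which some degree-$d$ PTF has error at most $\tau$.

We use the variant of LWE from [DKMR22]. Under the null hypothesis, a sample $(a,b)$ is uniform on $[0,1)^n\times[0,1)$. Under a secret $s\in\{\pm1\}^n$, the vector $a$ is uniform and $b=\langle a,s\rangle+z\bmod1$, where $z$ has density $\sigma^{-1}e^{-\pi z^2/\sigma^2}$. Write $P_s$ for the density of such a sample. The noise density is unimodal with maximum $1/\sigma$, so $P_s\le1+1/\sigma$.

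**Definition 2.2 ($k$-Sample Reduction).** A $k$-sample reduction consists of label probabilities $\pi_{\pm1}$ and randomized maps $R_{\pm1}$, which need not be efficient. Each map takes $k$ LWE samples and either rejects or outputs a point of $\mathbb R^n$. The acceptance probability $\alpha_y$ of $R_y$ must be the same under the null hypothesis and under every secret.

An example is generated by drawing $y\sim\pi$ and running $R_y$ on fresh samples until it accepts. We call the output distributions $D_0$ and $D_s$.

**Fact 2.3 ([DKMR22]).** *Let $\sigma=n^{-2}$ and $\sqrt n\le d\le n$, and let $\eta$ be a small constant. There is an efficient 1-sample reduction with $\pi_{-1}=\eta$ and $\alpha_y=\Omega(1/d)$ such that:*

1. *$\pi_y/2\le D_0(x,y)\le2\pi_y$ everywhere.*
2. *Each $D_s$ is within total variation distance $O(2^{-n})$ of a distribution that has $O(\eta)$ Massart noise with respect to a degree-$d$ PTF of error $2^{-\Omega(d^2/(n\log n))}$.*

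*Under their Assumption 2.4, this LWE problem cannot be solved in time $2^{O(n^\beta)}$ for any $\beta<1$.*

This is their Algorithm 2 with Lemmas 2.5, 3.6 and 3.9, after rescaling the Gaussian. In their notation, $\delta$ is a small constant, $t^2=\Theta(1/(n\log n))$ and $t/\epsilon=\Theta(d)$. Their Condition 3.1 then holds with $m'=2^n$. Acceptance depends only on $b$, which is always uniform.

By their Appendix A.1, $D_0(x,y)/\pi_y$ is an average of explicit bounded quantities, each a reciprocal of a product of one-dimensional theta series. So it can be evaluated to accuracy $\xi$ in time $\mathrm{poly}(n/\xi)$ by sampling.

## 3 From Small Optimal Error to Low-Degree Tests

We collect the requirements on the parameters in one place.

**Condition 3.1.** Let $c_0\ge1$ be a constant, on which $O(\cdot)$ may depend. Let $n,d,L$ be positive integers, and let
$$1\le\Lambda\le2^{c_0L},\qquad2^{-c_0L}\le\epsilon\le1/2,\qquad\tau=2^{-37L}\epsilon.$$

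**Theorem 3.2.** *Under Condition 3.1, there are*
$$K=O(d+d^2/L)\qquad\text{and}\qquad T=\Big(2^{d+L}\tbinom{n+K}K\Big)^{O(1)}$$
*such that the following hold for $\mathcal D=\mathcal D(\Lambda,\tau)$.*

1. *Let $D_0$ be a $\Lambda$-smooth distribution with $D_0\ge\epsilon$ everywhere. Given an oracle for this density with accuracy $1/T$, a time-$T$ algorithm distinguishes samples of $D_0$ from samples of any $D\in\mathcal D$, with success probability $0.9$.*
2. *Let $F:\mathbb R^n\times\{\pm1\}\to[0,\Lambda]$ satisfy $\mathbf E_\gamma\min_yF(x,y)\ge\epsilon$. There is a list of at most $T$ queries such that every $D\in\mathcal D$ has $|\langle q,D-F\rangle|\ge1/T$ for some $q$ on the list.*
3. *An SQ algorithm with $T$ queries of tolerance $1/T$ outputs, for every $D\in\mathcal D$, a hypothesis of error at most $2\epsilon$.*

**High-level Overview.** Section 3.1 builds a bounded function with the sign of $p$ on one sphere. Section 3.2 passes from spheres to Gaussian space and proves Theorem 1.6. Section 3.3 combines the two to prove Theorem 3.2. Section 3.4 draws the consequences for [DKMR22].

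### 3.1 Flattening a Polynomial on the Sphere

We need a consequence of Forster's transform, proved in Appendix A.

**Lemma 3.3.** *Let $\nu$ be a probability measure on $S^m$ with bounded density. There is a continuous $w>0$ such that*
$$\|wq\|_\infty\le\Delta_{3d}\,\mathbf E_\nu|wq|\qquad\text{for all }q\in\mathcal P_{3d}.$$
*If $\nu$ is uniform, one can take $w\equiv1$.*

The next lemma is the core of the paper.

**Lemma 3.4 (Flattening).** *Let $\nu,w$ be as above. For every nonzero $p\in\mathcal P_d$ there is $\phi\in w\mathcal P_{3d}$, equal to $p$ times a positive function, with*
$$\|\phi\|_\infty\le1\qquad\text{and}\qquad\mathbf E_\nu|\phi|=1/\rho.$$

*Proof.* The form $\mathbf E_\nu[w|p|\,qq']$ is an inner product on $\mathcal P_d$. Take an orthonormal basis $q_1,\dots,q_{\Delta_d}$ and put
$$\kappa=\sum_iq_i^2,\qquad\phi=\frac{w\,p\,\kappa}{\Delta_{3d}}.$$
We have $\kappa>0$ because $\mathcal P_d$ contains the constants. Orthonormality gives $\mathbf E_\nu|\phi|=\Delta_d/\Delta_{3d}$.

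Fix $\omega_0$ and let $q=\sum_iq_i(\omega_0)q_i$. Both $q(\omega_0)$ and $\mathbf E_\nu[w|p|q^2]$ equal $\kappa(\omega_0)$. Lemma 3.3, applied to $pq^2\in\mathcal P_{3d}$, gives
$$w(\omega_0)\,|p(\omega_0)|\,\kappa(\omega_0)^2\le\Delta_{3d}\,\kappa(\omega_0).$$
Hence $|\phi(\omega_0)|\le1$. ∎

### 3.2 Random Spherical Restrictions

Let $G$ be an $n\times(m+1)$ matrix of independent standard Gaussians. For a function $g$ on $\mathbb R^n$, define $g_G(\omega)=g(G\omega)$ on $S^m$. We use the same notation when $g$ also depends on a label.

For fixed $\omega$, the point $G\omega$ has law $\gamma$. In particular, if $p\neq0$ has degree at most $d$, then $p_G\in\mathcal P_d$ is almost surely nonzero. For even $m$ and $K$, put
$$\mu=\binom{(K+m)/2}{m/2}^{-1}.$$

**Lemma 3.5.** *For every $g\in L^2(\gamma)$ and $j\ge0$,*
$$\mathbf E_G\|\Pi_jg_G\|_2^2\le W^{\le K}[g]+\Delta_j\,\mu\,\|g\|_2^2.$$

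*Proof.* Let $\omega,\omega'$ be independent and uniform, and let $t=\langle\omega,\omega'\rangle$. Given $\omega,\omega'$, the points $G\omega$ and $G\omega'$ are $t$-correlated. By (1),
$$\mathbf E_G\|\Pi_jg_G\|_2^2=\mathbf E\big[Z_j(\omega,\omega')\,g(G\omega)\,g(G\omega')\big]=\sum_k\lambda_kW^k[g],$$
where $\lambda_k=\mathbf E[Z_j(\omega,\omega')\,t^k]$.

Taking $g$ to be a Hermite polynomial of degree $k$ shows that $\lambda_k\le1$. For $k>K$ we have $\lambda_k\le\Delta_j\mathbf E[t^K]$. Finally,
$$\mathbf E[t^K]=\prod_{i=1}^{K/2}\frac{2i-1}{2i-1+m}\le\prod_{i=1}^{K/2}\frac{i}{i+m/2}=\mu.\qquad∎$$

The following choice of parameters is verified in Appendix B.

**Lemma 3.6.** *For every $A\ge1$ there is a constant $C_A$ with the following property. For all positive integers $d,L$ there are positive even integers $m$ and $K\le C_A(d+d^2/L)$ such that*
$$\rho\le2^{18L},\qquad\Delta_{6d}\le2^{18(d+L)},\qquad\Delta_{6d}\,\mu\le2^{-AL}.$$

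*Proof of Theorem 1.6.* Let $f=\mathrm{sign}(p)$ and $C=C_{19}$. If $K\le2Cd$, hypercontractivity gives
$$W^{\le K}[f]\ge\|p\|_1^2/\|p\|_2^2\ge2^{-O(d)},$$
which suffices.

Otherwise apply Lemma 3.6 with $A=19$ and $L=\lceil2Cd^2/K\rceil=O(d^2/K)$. It returns a degree bound that is at most $K$. For almost every $G$, Lemma 3.4 with uniform $\nu$ gives $\phi\in\mathcal P_{3d}$ with the sign of $p_G$. Since $\phi^2\le|\phi|$,
$$\|\Pi_{3d}f_G\|_2^2\ge\frac{(\mathbf E|\phi|)^2}{\mathbf E\phi^2}\ge\frac1\rho.$$
Lemma 3.5 now gives $W^{\le K}[f]\ge2^{-18L}-2^{-19L}\ge2^{-19L}$.

For $f=\mathrm{sign}(x_1\cdots x_d)$ and $t=\cos\theta$, the left side of (1) is $(1-2\theta/\pi)^d$. For $0\le\theta\le1$ we have $\cos\theta\ge e^{-\theta^2}$, so $W^{\le K}[f]\le e^{K\theta^2-2d\theta/\pi}$. Take $\theta=d/(\pi K)$. ∎

### 3.3 The Full Construction of the Tests

Assume Condition 3.1. Take $m,K$ from Lemma 3.6 with $A=152+8c_0$, and put $M=\binom{n+K}K$. Then
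$$\rho^{-2}\epsilon\ge2\tau,\qquad\Delta_{6d}\,\mu\le\frac{\tau^4}{16\Lambda^4}.\tag{2}$$
All complexity bounds below are polynomial in $M,\Delta_{6d},\Lambda$ and $1/\tau$, so they have the form claimed for $T$.

#### 3.3.1 Tests on a Single Sphere

The next lemma compares an alternative with a model that puts the same weight $u(x)$ on both labels.

**Lemma 3.7.** *Let $u:\mathbb R^n\to[0,\Lambda]$ have $\mathbf E_\gamma u\ge\epsilon$, and let $\theta:\mathbb R^n\times\{\pm1\}\to[0,1]$. For $D\in\mathcal D$, define the residual*
$$r_D(x,y)=u(x)-\theta(x,y)D(x,y)\in[-\Lambda,\Lambda].$$
*There are subspaces $U_G$ of $L^2(S^m\times\{\pm1\})$, of dimension at most $2\Delta_{6d}$ and not depending on $D$, with the following property. For each $D\in\mathcal D$ there is a measurable $\ell_D(G)\ge0$ such that*
$$\mathbf E_G\,\ell_D\ge\tau\qquad\text{and}\qquad\|\Pi_{U_G}(r_D)_G\|\ge\ell_D(G)\ \text{ almost surely}.$$
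*If $u$ is constant, every element of $U_G$ lies in $\mathcal P_{6d}$ for each fixed label.*

*Proof.* Let $\bar u_G=\mathbf E_\omega u_G$. If $\bar u_G=0$, put $U_G=\{0\}$. Otherwise let $\nu$ have density $u_G/\bar u_G$, take $w$ from Lemma 3.3, and put
$$U_G=\{\,w^2q+y\,wq':\ q\in\mathcal P_{6d},\ q'\in\mathcal P_{3d}\,\}.$$

Let $\mathrm{sign}(p)$ have error at most $\tau$ on $D$. Define
$$e_G=\sum_y\mathbf E_\omega\big[D_G(\omega,y)\,\mathbf 1\{\mathrm{sign}\,p_G(\omega)\ne y\}\big],\qquad\ell_D(G)=\max\{0,\ \rho^{-2}\bar u_G-e_G\}.$$
We have $\mathbf E_Ge_G\le\tau$ and $\mathbf E_G\bar u_G\ge\epsilon$. So $\mathbf E_G\ell_D\ge\tau$ by (2).

Now fix $G$ with $\bar u_G>0$ and $p_G\ne0$. Let $\phi$ be given by Lemma 3.4 for $p_G$, and put $\psi=\phi^2-y\phi\in U_G$. This function has three properties:

- $\sum_y\psi=2\phi^2$.
- $\psi\le0$ when $y=\mathrm{sign}\,p_G$, and $\psi\le2$ always.
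- $\|\psi\|^2=2\,\mathbf E[\phi^4+\phi^2]\le4$.

The first two properties and $0\le\theta\le1$ give
$$\langle(r_D)_G,\psi\rangle\ge2\bar u_G\,\mathbf E_\nu[\phi^2]-2e_G\ge2(\rho^{-2}\bar u_G-e_G).$$
The third property and Cauchy–Schwarz finish the proof. ∎

We never integrate over the subspaces $U_G$, so they need not depend measurably on $G$.

#### 3.3.2 The Testing Algorithm

*Proof of Theorem 3.2(1).* Apply Lemma 3.7 with $u\equiv\epsilon$ and $\theta=\epsilon/D_0$. For every $D\in\mathcal D$, Jensen's inequality gives
$$\sum_y\mathbf E_G\|\Pi_{6d}\,r_D(\cdot,y)_G\|_2^2\ge\mathbf E_G[\ell_D^2]\ge\tau^2.$$
By Lemma 3.5 and (2),
$$\sum_yW^{\le K}[r_D(\cdot,y)]\ge\tau^2-2\Lambda^2\Delta_{6d}\,\mu\ge\tau^2/2.$$
So one of these $2M$ Hermite coefficients has magnitude at least $\tau/(2\sqrt M)$.

The coefficient with index $\alpha$ and label $y_0$ equals
$$\epsilon\,\mathbf 1\{\alpha=0\}-\mathbf E_D\big[\theta(x,y)\,h_\alpha(x)\,\mathbf 1\{y=y_0\}\big].$$
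When $D=D_0$, all of these expressions vanish.

In both cases the random variables have second moment at most $\Lambda$. By Chebyshev's inequality and a union bound, $O(M^2\Lambda/\tau^2)$ samples estimate all $2M$ expressions within $\tau/(8\sqrt M)$ with probability $0.9$. An additive error $\xi$ in $\theta$ moves each expectation by at most $\xi\sqrt\Lambda$. Since $D_0\ge\epsilon$, the stated oracle accuracy suffices.

The algorithm reports "alternative" if some estimate exceeds $\tau/(4\sqrt M)$ in magnitude. ∎

#### 3.3.3 Arbitrary Null Hypotheses

Let $F$ be as in Theorem 3.2(2). Apply Lemma 3.7 with $u=\min_yF(\cdot,y)$ and $\theta=u/F$, where $0/0=0$. Then $r_D=\theta\cdot(F-D)$. Define
$$g_{D,D'}(x)=\sum_yr_D(x,y)\,r_{D'}(x,y),\qquad\xi^2=\frac{\tau^4}{8\Delta_{6d}}.$$
Note that $|g_{D,D'}|\le2\Lambda^2$.

**Lemma 3.8.** *For any $D_1,\dots,D_R\in\mathcal D$,*
$$\frac1{R^2}\sum_{i,j}W^{\le K}[g_{D_i,D_j}]\ge2\xi^2.$$

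*Proof.* Fix a typical $G$. Write $r_i=(r_{D_i})_G$ and $\Sigma=\frac1R\sum_ir_i\otimes r_i$. Then
$$\frac1R\sum_i\ell_{D_i}(G)^2\le\mathrm{tr}(\Sigma\,\Pi_{U_G})\le\sqrt{2\Delta_{6d}}\,\|\Sigma\|_{HS}.$$
Also $\|\Sigma\|_{HS}^2=R^{-2}\sum_{i,j}\langle r_i,r_j\rangle^2$. Squaring, averaging over $G$ and applying Jensen's inequality, we get
$$\frac1{R^2}\sum_{i,j}\mathbf E_G\langle r_i,r_j\rangle^2\ge\frac{\tau^4}{2\Delta_{6d}}=4\xi^2.$$
Now $\langle r_i,r_j\rangle$ is the mean of $(g_{D_i,D_j})_G$, that is, its projection onto $\mathcal P_0$. Since $\Delta_0=1$, Lemma 3.5 and (2) give
$$\mathbf E_G\langle r_i,r_j\rangle^2\le W^{\le K}[g_{D_i,D_j}]+4\Lambda^4\mu\le W^{\le K}[g_{D_i,D_j}]+2\xi^2.\qquad∎$$

*Proof of Theorem 3.2(2).* Call $D,D'\in\mathcal D$ *related* if $W^{\le K}[g_{D,D'}]\ge\xi^2$. Lemma 3.8 with $R=1$ shows that every $D$ is related to itself.

If $D_1,\dots,D_R$ are pairwise unrelated, the lemma gives $2\xi^2\le\xi^2+4\Lambda^4/R$. Hence $R\le4\Lambda^4/\xi^2$. Fix a maximal such family. Every $D\in\mathcal D$ is related to some $D_i$, so for some $|\alpha|\le K$,
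$$\big|\mathbf E_\gamma[g_{D,D_i}h_\alpha]\big|\ge\xi/\sqrt M.$$

Let $\bar h_\alpha$ be $h_\alpha$ clipped to $[-H,H]$, where $H=4\Lambda^2\sqrt M/\xi$. We have $\mathbf E|h_\alpha-\bar h_\alpha|\le\mathbf E[h_\alpha^2]/H=1/H$. So clipping changes the expectation above by at most $\xi/(2\sqrt M)$.

The $RM$ functions
$$q_{i,\alpha}=\frac{\theta\,r_{D_i}\,\bar h_\alpha}{\Lambda H}$$
take values in $[-1,1]$. For the pair $(i,\alpha)$ just found,
$$|\langle q_{i,\alpha},F-D\rangle|=\frac{|\mathbf E_\gamma[g_{D,D_i}\bar h_\alpha]|}{\Lambda H}\ge\frac{\xi^2}{8\Lambda^3M}.\qquad∎$$

#### 3.3.4 The Learning Algorithm

Let $\beta=\xi^2/(8\Lambda^3M)$ be the gap obtained above. Note that $\beta\le\epsilon$.

> **Algorithm 1.** Start with $F\equiv0$ and repeat:
>
> 1. Let $h(x)$ be a label maximizing $F(x,\cdot)$, with ties going to $+1$.
> 2. If $\mathbf E_\gamma\min_yF\ge\epsilon$, take the list from Theorem 3.2(2). Otherwise take the single query $\mathbf 1\{h(x)\ne y\}$.
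> 3. Ask each query $q$ with tolerance $\beta/4$. If every answer is within $\beta/2$ of $\langle q,F\rangle$, output $h$.
> 4. Otherwise pick a violated $q$, and negate it if its answer was below $\langle q,F\rangle$. Replace $F$ by $F+\beta q/8$, clipped to $[0,\Lambda]$.

*Proof of Theorem 3.2(3).* In Step 4 we have $\langle q,D-F\rangle\ge\beta/4$ and $\|q\|^2\le2$. Clipping does not increase the distance to $D$. So $\|D-F\|^2$ decreases by at least $\beta^2/16-\beta^2/32=\beta^2/32$. It starts at $\|D\|^2\le\Lambda$, so there are at most $32\Lambda/\beta^2$ updates.

If $\mathbf E_\gamma\min_yF\ge\epsilon$, some query has true gap at least $\beta$, and the algorithm does not stop. At termination, therefore,
$$\langle\mathbf 1\{h\ne y\},F\rangle=\mathbf E_\gamma\min_yF<\epsilon.$$
The error of $h$ is then at most $\epsilon+3\beta/4\le2\epsilon$. ∎

### 3.4 Putting Everything Together

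*Proof of Theorem 1.3.* Put $L=\lfloor\log(1/\tau)/3800\rfloor$ and $\epsilon=2^{37L}\tau$. For small $\tau$, Condition 3.1 holds with a constant $c_0$, and $2\epsilon\le\tau^{0.99}$.

A monomial of degree at most $K$ is a product of $\lceil K/d\rceil$ monomials of degree at most $d$. Hence $\binom{n+K}K\le N^{\lceil K/d\rceil}$. Also $2^d\le N$, because $n\ge d$. Theorem 3.2 thus gives $T\le2^{O(L)}N^{O(1+d/L)}$. ∎

*Proof of Corollary 1.4.* The upper bounds follow from Theorem 1.3, Fact 2.3(1) and $d\le\log N$.

For the lower bound, we may assume $0<\chi<\zeta$. Choose $\lambda\in(1/2,1)$ with $\chi<1/\lambda-1<\zeta$. Use Fact 2.3 with $d=\lceil n^\lambda\rceil$, so that $\log N=\Theta(n^\lambda\log n)$.

Since $P_s\le1+1/\sigma$, each $D_s$ is $O(n^2)$-smooth, and hence $(1/\tau)$-smooth for large $n$. Some degree-$d$ PTF has error $2^{-\Omega(n^{2\lambda-1}/\log n)}$ on it. This is at most $\tau$ for large $n$, because $2\lambda-1>\lambda(1-\zeta)$.

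A test running in time $N^{\log^\chi N}$ would therefore solve LWE in time $2^{\tilde O(n^{\lambda(1+\chi)})}$. Since $\lambda(1+\chi)<1$, this contradicts the assumption. ∎

Finally, we prove the formal version of Theorem 1.5.

**Theorem 3.9.** *For every $c_1\ge1$ there is a constant $C$ such that the following holds. Consider a $k$-sample reduction in which $1+1/\sigma$, $1/\alpha_{\pm1}$, the smoothness of $D_0$ and the inverse Bayes error of $D_0$ are all at most $n^{c_1}$. Suppose $d+k\log n\le n/C$. Then, for all but $2^{n/2}$ secrets $s$, every degree-$d$ PTF has error at least*
$$n^{-O(k)}\,2^{-O(d^2/n)}$$
*on $D_s$.*

*Proof.* Since $P_s\le n^{c_1}$ and the acceptance probabilities do not depend on the hypothesis, we have $D_s\le n^{c_1k}D_0$. So $D_s$ is $\Lambda$-smooth for $\Lambda=n^{c_1(k+1)}$. Put
$$\epsilon=n^{-c_1},\qquad L=\lceil Cd^2/n+k\log n\rceil.$$
Condition 3.1 holds with $c_0=2c_1$, and $\tau=n^{-O(k)}2^{-O(d^2/n)}$. Each of $d$, $L$ and $d^2/L$ is at most $2n/C$. Hence $K=O(n/C)$ and $\log T=O(n\log C/C)$, with implied constants independent of $C$.

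It remains to count the secrets with $D_s\in\mathcal D(\Lambda,\tau)$. Apply Theorem 3.2(2) with $F=D_0$. For a query $q$ on the list, define a function of $k$ LWE samples $z$ by
$$\tilde q(z)=\sum_y\frac{\pi_y}{\alpha_y}\,\mathbf E\big[q(R_y(z),y)\big],$$
where a rejection contributes zero. Then $|\tilde q|\le n^{c_1}$ and
$$\langle q,D_s-D_0\rangle=\mathbf E_{z\text{ uniform}}\big[\tilde q(z)\,(P_s^{\otimes k}(z)-1)\big].$$

For $s\ne s'$ and uniform $(a,b)$, the residues of $b-\langle a,s\rangle$ and $b-\langle a,s'\rangle$ modulo 1 are independent. So the functions $P_s^{\otimes k}-1$ are pairwise orthogonal. Each has squared norm at most $n^{c_1k}$.

By Bessel's inequality, a given query has gap at least $1/T$ for at most $T^2n^{c_1(k+2)}$ secrets. So at most $T^3n^{c_1(k+2)}$ secrets have $D_s\in\mathcal D(\Lambda,\tau)$. For large $C$, this is at most $2^{n/2}$. ∎

## 4 Discussion

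For PTFs under smooth marginals, one hidden direction and Massart noise already give essentially the hardest testing problems. Arbitrary polynomials and adversarial labels do not improve the exponent. A stronger lower bound for Massart halfspaces, obtained by an SQ argument or a sample-by-sample reduction, must therefore give up smoothness or the full Veronese map.

We have not shown that $\mathrm{OPT}=N^{-c}$ is easy under every marginal, and that remains the main question. Three narrower ones are also open:

- Can Algorithm 1 be made efficient in time? Its queries come from a nonconstructive packing argument.
- Does Theorem 1.6 hold on the hypercube? Both endpoints do [GL94, Ope26].
- Can the factor $\log n$ between Fact 2.3 and Theorem 3.9 be removed?

## References

- [ABFR94] J. Aspnes, R. Beigel, M. Furst, S. Rudich. The expressive power of voting polynomials. *Combinatorica*, 1994.
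- [BFJ+94] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC 1994.
- [Dan16] A. Daniely. Complexity theoretic limitations on learning halfspaces. STOC 2016.
- [DGT19] I. Diakonikolas, T. Gouleakis, C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. NeurIPS 2019.
- [DK22] I. Diakonikolas, D. Kane. Near-optimal statistical query hardness of learning halfspaces with Massart noise. arXiv:2012.09720.
- [DKKLZ24] I. Diakonikolas, D. Kane, V. Kontonis, S. Liu, N. Zarifis. Super non-singular decompositions of polynomials and their application to robustly learning low-degree PTFs. arXiv:2404.00529.
- [DKMR22] I. Diakonikolas, D. Kane, P. Manurangsi, L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. arXiv:2207.14266.
- [DKS18] I. Diakonikolas, D. Kane, A. Stewart. Learning geometric concepts with nasty noise. STOC 2018.
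- [Fel17] V. Feldman. A general characterization of the statistical query complexity. COLT 2017.
- [For02] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*, 2002.
- [GL94] C. Gotsman, N. Linial. Spectral properties of threshold functions. *Combinatorica*, 1994.
- [Ind27] Near-optimal independence for fooling Gaussian PTFs. arXiv:2612.47788.
- [Kan11] D. Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomials. arXiv:0912.2709.
- [KKMS08] A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. *SIAM J. Comput.*, 2008.
- [KL93] M. Kearns, M. Li. Learning in the presence of malicious errors. *SIAM J. Comput.*, 1993.
- [NT22] R. Nasser, S. Tiegel. Optimal SQ lower bounds for learning halfspaces with Massart noise. arXiv:2201.09818.
- [Ope26] OpenAI. Average sensitivity of polynomial threshold functions. Preprint, 2026.
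- [PSW26] L. Pesenti, L. Slot, M. Wiedmer. Agnostic learning in (almost) optimal time via Gaussian surface area. arXiv:2603.06027.
- [Tie23] S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. COLT 2023.
- [TTV09] L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC 2009.

## Appendix

### A Additional Technical Background

*Proof of Lemma 3.3.* Write $\Delta=\Delta_{3d}$. Let $v(\omega)\in\mathbb R^\Delta$ list a basis of $\mathcal P_{3d}$ that is orthonormal for the uniform measure. Then $\|v\|^2\equiv\Delta$. Consider
$$\Phi(B)=\mathbf E_\nu\log\|Bv\|\qquad\text{over matrices with }\det B=1.$$

We first show that $\Phi$ attains its minimum. Zero sets of nonzero elements of $\mathcal P_{3d}$ are $\nu$-null. By compactness, there is $\delta\in(0,1)$ such that $\nu(|\langle e,v\rangle|\le\delta)\le1/(2\Delta)$ for every unit vector $e$.

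Let $e$ be a top right singular vector of $B$. Then $\|Bv\|\ge\|B\|\,|\langle e,v\rangle|$. Since $\det B=1$, we also have $\|B\|\ge1$ and $\|Bv\|\ge\|B\|^{1-\Delta}$. Therefore
$$\log\|Bv\|\ge\log\delta+\log\|B\|-\Delta\log\|B\|\cdot\mathbf 1\{|\langle e,v\rangle|\le\delta\}.$$
So $\Phi(B)\ge\log\delta+\frac12\log\|B\|$. As $\Phi$ is continuous, it has a minimizer $B$.

Put $w=1/\|Bv\|$ and $z=wBv$. For symmetric traceless $X$, differentiating $\Phi(e^{tX}B)$ at $t=0$ gives $\mathbf E_\nu[z^\top Xz]=0$. Since $\|z\|\equiv1$, it follows that $\mathbf E_\nu[zz^\top]=I/\Delta$.

Every $wq$ with $q\in\mathcal P_{3d}$ has the form $\langle c,z\rangle$. Hence
$$\|wq\|_\infty^2\le\|c\|^2=\Delta\,\mathbf E_\nu[(wq)^2]\le\Delta\,\|wq\|_\infty\,\mathbf E_\nu|wq|,$$
which is the claim.

For uniform $\nu$, the choice $B=I$ already gives $\mathbf E[zz^\top]=I/\Delta$. Then $w$ is constant, and we may rescale it to 1. ∎

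### B Omitted Proofs from Section 3

*Proof of Lemma 3.6.* We use $\Delta_{6d}\le2\binom{6d+m}m$ and $(a/b)^b\le\binom ab\le(ea/b)^b$.

**Case $L\le d$.** Take $m=2L$ and $K=2\lceil2^{A+8}d^2/L\rceil$. Then $\rho\le9^L$ and $\Delta_{6d}\le2^{6d+2L+1}$. Moreover,
$$\Delta_{6d}\le2(4ed/L)^{2L}\le(16d/L)^{2L},\qquad\mu^{-1}\ge\Big(\frac K{2L}\Big)^L\ge2^{AL}(16d/L)^{2L}.$$

**Case $L>d$.** Let $z=2^{\lceil L/d\rceil}$, so that $z\ge4$ and $2^L\le z^d\le2^{2L}$. Take $m=2zd$. Then
$$\rho\le\Delta_{6d}\le2\big(e(1+z/3)\big)^{6d}\le z^{9d}\le2^{18L}.$$

Let $b=\lceil A\rceil+9$ and $C=(4b^2)^b$, and take $K=2Cd$. We claim that $\binom{C+z}z\ge z^b$. If $z\le4b^2$, the left side is at least $C\ge z^b$. Otherwise it is at least $\binom{2b+z}{2b}\ge(z/(2b))^{2b}\ge z^b$. Consequently,
$$\mu^{-1}=\binom{(C+z)d}{zd}\ge\binom{C+z}z^{d}\ge z^{(A+9)d}\ge2^{AL}\Delta_{6d}.\qquad∎$$
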